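# Almost Every Transformer Can Be Reprogrammed Through Its Normalization Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning only the normalization layers is an effective way to adapt a frozen Transformer, but the known expressivity results for this method concern fully connected and convolutional networks. We determine its expressive power for Transformers, up to constant factors. For almost every choice of weights, a bias-free causal Transformer of width $n$ and depth $L$ approximates every softmax–ReLU Transformer of width $d$ and depth $l$ arbitrarily well by tuning only its RMSNorm gains, provided that $n\gtrsim d$, $L\gtrsim l$ and $nL\gtrsim d^2l$. All three conditions are necessary. The size depends on neither the accuracy nor the context length, and all blocks may share the same frozen weights. The proof uses attention sinks to create the missing shift parameters and to switch off surplus heads.

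## 1 Introduction

Normalization layers hold a tiny fraction of a network's parameters, yet training them goes surprisingly far. Frankle et al. (2021) observed this for random residual networks. Lu et al. (2021) adapted GPT-2 to images and proteins without changing any attention or feed-forward weight. Normalization tuning has since been applied to language and multimodal models (Qi et al., 2022; Zhao et al., 2024).

Giannou et al. (2023) gave the first theoretical explanation. They proved that a random fully connected ReLU network of width $d^2$ and depth $2l$ reproduces any network of width $d$ and depth $l$ once its gains and shifts are tuned. They left open the extension to Transformers and the question of lower bounds.

Their argument treats the normalization statistics as constants, makes a ReLU layer linear with large shifts, and solves a linear system for the gains. A Transformer sublayer with RMSNorm has the form
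$$z\mapsto z+F(\Gamma N(z)),$$
where $N$ is a nonlinear normalization, $F$ is frozen, and only the diagonal matrix $\Gamma$ is trainable. Three difficulties arise.

- There are no shifts with which to linearize anything.
- One gain vector feeds the queries, keys and values of all heads. Making the values of the surplus heads vanish on a $d$-dimensional signal imposes about $nd$ equations on $n$ gains.
- The gains do not act on the residual stream. Old content can be drowned out by larger outputs, but scaling up the input of an attention layer saturates its softmax.

This leads to the question we study:

> *Can a frozen Transformer be turned into a different Transformer, with different attention patterns, through its normalization gains alone, and how large must it be?*

**Our contributions.** We answer both parts, up to constant factors.

**Theorem (Informal).** *Consider a bias-free causal Transformer of width $n$ and depth $L$, with a start token and one constant embedding coordinate. For almost every choice of its weights, tuning the RMSNorm gains suffices to approximate arbitrarily well every softmax–ReLU Transformer of width $d$, depth $l$ and the same head dimension if and only if, up to absolute constants,*
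$$n\gtrsim d,\qquad L\gtrsim l,\qquad nL\gtrsim d^2l .$$
*This remains true when all blocks share their weights. If shifts are also tunable, the target may itself contain normalization layers.*

**Remark 1.** The target has $\Theta(d^2l)$ weights and the frozen model has $\Theta(nL)$ gains. A gain is therefore worth a constant fraction of an unrestricted weight, at every width between $\Theta(d)$ and $\Theta(d^2)$. The input and output matrices stay frozen as well.

Section 3 gives the formal statements and Section 4 outlines the arguments. Complete proofs are in the appendices.

### 1.1 Related Work

The closest work is that of Giannou et al. (2023). We use their two main ideas, linearizing an activation with a large offset and solving for gains through a Khatri–Rao system. Burkholz (2024) treats convolutional networks.

Other results on frozen Transformers tune dense matrices. Zeng and Lee (2024) adapt a Transformer without skip connections to a target of the same size using low-rank updates, which can modify each head separately. Zhong and Andreas (2024) train only the embeddings of random Transformers, and Liu et al. (2026) study fixed Transformers that are universal through their embeddings. Xu and Sato (2024) strengthen looped Transformers with iteration-dependent scalings, with the shared weights free to be chosen.

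Huhtanen and Perämäki (2015) factor complex matrices into circulant and diagonal ones. Our linear lemma is a real, residual relative of their result. It uses the classical fact that two dense open subsets of a group multiply to the whole group, as do Ye and Lim (2016).

Our construction is modeled on behavior seen in trained models. Heads send their attention to the first token (Xiao et al., 2024), they use uninformative tokens in order to do nothing (Bondarenko et al., 2023), and massive activations act as implicit biases (Sun et al., 2024). Linearizing a normalization layer with a large constant appears in Akyürek et al. (2023). Depth lower bounds for Transformers are known under bounded precision (Chen et al., 2025; Yang et al., 2025). Our gains are unbounded, so we use a different argument.

## 2 Preliminaries

**Notation.** We write $[j]=\{1,\dots,j\}$ and $A_{R,R'}$ for a submatrix, with a colon standing for all indices. The Hadamard product is $\circ$, and vectors are divided entrywise.

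**Inputs.** The domain $\mathcal D_T$ consists of the sequences $X=(x_1,x_2,\dots)$ of at most $T$ vectors in the unit ball of $\mathbb R^d$ such that $x_1=e_1$ and $x_t\perp e_1$ for $t>1$. Thus $x_1$ is a start token, and the first coordinate $p_t=\mathbb 1[t=1]$ flags it. Other coordinates may carry positional information.

**Attention.** Fix a head dimension $d_0\ge2$, and let $d=hd_0$ and $n=Hd_0$. For sequences $\mathsf q,\mathsf k,\mathsf v$ split into heads $a$ of dimension $d_0$, put
$$\operatorname{attn}(\mathsf q,\mathsf k,\mathsf v)^a_t=\frac{\sum_{s\le t}e^{\langle \mathsf q^a_t,\mathsf k^a_s\rangle}\,\mathsf v^a_s}{\sum_{s\le t}e^{\langle \mathsf q^a_t,\mathsf k^a_s\rangle}} .$$

**The frozen Transformer.** Fix $\eta>0$ and let
$$N(z)=\frac{Pz}{\sqrt{\eta+\|Pz\|^2/n}},$$
where $P=I$ (RMSNorm) or $P=I-\mathbf 1\mathbf 1^\top/n$ (LayerNorm). A normalization layer is $z\mapsto\Gamma N(z)+\beta$, with diagonal *gains* $\Gamma$ and *shifts* $\beta$.

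The network $f$ embeds each token as $z_t=(Ex_t,1)\in\mathbb R^n$. It then applies $L$ blocks
$$z\leftarrow z+\operatorname{Att}(\Gamma N(z)+\beta),\qquad z\leftarrow z+\operatorname{MLP}(\Gamma' N(z)+\beta'),$$
a final normalization layer, and a matrix $U\in\mathbb R^{d\times n}$. The branches are
$$\operatorname{Att}(u)=O\operatorname{attn}(Qu,Ku,Vu),\qquad \operatorname{MLP}(u)=W_2\Phi(u).$$
Here $Q,K,V,O$ are $n\times n$, and $Q_a,K_a,V_a,O_a$ are their parts belonging to head $a$. The hidden width is $m\ge2n$, and either $\Phi(u)=\sigma(W_1u)$ (plain) or $\Phi(u)=\sigma(W_1u)\circ W_3u$ (gated).

The activation $\sigma$ is continuous, with $\sigma(0)=0$ and $s\,(\sigma(s)-\operatorname{ReLU}(s))\to0$ as $|s|\to\infty$. This covers ReLU, GELU and SiLU, and hence SwiGLU. We call $f$ *tied* if all blocks share their weight matrices. Each of the $2L+1$ normalization layers always has its own parameters.

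**Targets.** The class $\mathcal G(d,l)$ consists of the networks that apply $l$ blocks
$$x\leftarrow x+O^*\operatorname{attn}(Q^*x,K^*x,V^*x),\qquad x\leftarrow x+W_2^*\operatorname{ReLU}(W_1^*x)$$
and output $U^*x\in\mathbb R^d$. There are $h$ heads and $4d$ hidden units per block, and all starred maps are arbitrary affine maps. The larger class $\mathcal G^+(d,l)$ also allows a LayerNorm or RMSNorm layer before any branch and before $U^*$.

**Definition 1 (Emulation).** The network $f$ *emulates* $g$ if, for every $T$ and $\varepsilon>0$, its tunable parameters can be set so that $\|f(X)_t-g(X)_t\|\le\varepsilon$ for all $X\in\mathcal D_T$ and all positions $t$.

The size and the weights of $f$ are fixed before $g$, $T$ and $\varepsilon$ are given. Exact equality cannot be required in general, since $f$ is analytic when $\sigma$ is GELU or SiLU.

## 3 Main Results

Our main theorem uses no shifts.

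**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $f$ use RMSNorm with all shifts equal to zero, and let*
$$n\ge36d,\qquad L\ge Cl\left(1+\frac{d^2}{n}\right).\tag{1}$$
*For Lebesgue-almost every choice of the weights, $f$ emulates every $g\in\mathcal G(d,l)$ by tuning only its gains. The same holds for almost every tied $f$.*

The theorem applies with probability one to any random initialization with a density. It also applies to any pretrained weights of this architecture after an arbitrarily small Gaussian perturbation. The two ends of the tradeoff (1) are as follows.

**Corollary 1.** *At width $n=\Theta(d^2)$, depth $O(l)$ suffices. At width $n=36d$ with $m=4n$, almost every single block, repeated $O(dl)$ times with different gains, emulates all of $\mathcal G(d,l)$. In the second case the total number of parameters, frozen and tuned, is $O(d^2l)$.*

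With shifts we can also reproduce the target's own normalization layers.

**Theorem 2.** *Let $f$ use LayerNorm or RMSNorm, and assume (1). For almost every choice of the weights, tied or not, $f$ emulates every $g\in\mathcal G^+(d,l)$ by tuning its gains and shifts.*

Finally, none of the requirements in (1) can be weakened by more than a constant factor, even if the frozen weights are designed for the purpose.

**Theorem 3.** *Let $d\ge3$. Suppose that $f$, with arbitrary weights and with or without shifts, emulates every $g\in\mathcal G(d,l)$. Then:*

*(a) $n\ge d$.*

*(b) If $\sigma$ is ReLU, SiLU or GELU, then $f$ has at least $4ld(d-2)$ tunable parameters. In particular $n(2L+1)\ge2ld(d-2)$.*

*(c) If $\sigma$ is ReLU, then $L\ge l$. If $\sigma$ is SiLU, then $L\ge l/2$.*

## 4 Our Techniques

We turn the frozen model into a machine with a register of $k=6d$ coordinates. Any affine map, ReLU layer or attention layer on the register costs $O(1+d^2/n)$ blocks.

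### 4.1 Creating shifts from gains

Suppose the stream contains a huge constant $\lambda c$, where $c$ is zero on half of the coordinates and one on the other half. The normalization then divides by a nearly constant number. Gains on the first half act as ordinary scalings, and gains on the second half act as shifts.

We must create this offset without amplifying anything that depends on the input. The start token provides it, because under the causal mask its stream is independent of the input. Three MLP sublayers steer the flag $p$ into a direction that every head of the fourth block favors. Gains of order $\lambda$ then make all heads copy the start token, with error $O(\lambda e^{-\Omega(\lambda^2)})$.

### 4.2 Width/depth tradeoff

With shifts available, an MLP sublayer acts as $I+A\Gamma$ for a generic matrix $A$. A Khatri–Rao system lets two such sublayers control about $n/k$ columns of a $k\times k$ matrix while the other columns stay fixed. A product of $O(1+k^2/n)$ such families is dense. Sard's theorem and the implicit function theorem then give every invertible matrix *exactly*, residual connections included.

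### 4.3 Reconstruction of attention

**Step 1.** We load the desired queries and keys at scale $1$, the values at scale $\alpha$, and the flag at scale $\alpha^2$. The linear map is exact, so the large values do not leak into the logits of the $h$ heads that we use. Their softmax stays unsaturated while their output outgrows the old stream.

**Step 2.** A shift gives each of the other $H-h$ heads a large constant query aligned with the key of the flag. These heads attend to the start token, so their output is a constant that we subtract. Switching them off thus costs $n$ equations rather than about $nd$.

### 4.4 Lower bounds

Part (b) of Theorem 3 is a dimension count, which survives limits by o-minimality. For part (c), targets of depth $l$ approximate the $l$-fold iterated exponential. We show that sending parameters to infinity cannot increase the nesting depth of the exponentials in a network.

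## 5 Discussion and Future Work

These results concern expressivity. The gains in our construction grow very quickly with the depth and the accuracy, and we do not show that gradient descent finds them. A version with polynomially bounded gains would be valuable. The proof also uses a start token and, in Theorem 1, a constant embedding coordinate. It does not cover rotary position embeddings, which make the logit between two constant vectors depend on position. Whether gains alone emulate the larger class $\mathcal G^+(d,l)$ at the same size remains open.

## Appendix A: Linear Algebra

Only null sets matter in Theorems 1 and 2, so we take the weights to be independent standard Gaussians, apart from any tying. We use finitely many almost sure properties of them, none of which depends on $g$, $T$ or $\varepsilon$. A nonzero polynomial vanishes only on a null set. In particular, a random matrix with a density has no vanishing minor, almost surely.

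Put
$$n'=\lfloor n/2\rfloor,\quad k=6d,\quad r=\min\{k,\lfloor n'/k\rfloor-2\},\quad \nu=\lceil k/r\rceil .$$
Since $n'\ge3k$, we have $r\ge1$ and $\nu\le1+4k^2/n'=O(1+d^2/n)$.

In this appendix $A,A',A_0,A_1,\dots$ are random $n'\times n'$ matrices with densities, which are either independent or all equal. Define
$$\mathcal M(A',A)=\{(A'\Gamma A)_{[k],[k]}\,D:\ \Gamma,\,D\text{ diagonal}\}.$$
For a subspace $\mathcal K\subseteq\mathbb R^k$ and an injective linear map $\Theta:\mathcal K\to\mathbb R^k$, let $\mathcal F(\mathcal K,\Theta)$ be the affine space of $k\times k$ matrices that extend $\Theta$. For $J\subseteq[k]$, let $\mathcal K_J=\{x:x_J=0\}$.

**Lemma 1.** *Almost surely, for every $J\subseteq[k]$ of size $r$ there is an injective map $\Xi_J$ such that the closure of $\mathcal M(A',A)$ contains $\mathcal F(\mathcal K_J,\Xi_J)$.*

*Proof.* Write $G(\gamma)=(A'\operatorname{diag}(\gamma)A)_{[k],[k]}=\sum_i\gamma_ia_ib_i^\top$, where $a_i=A'_{[k],i}$ and $b_i^\top=A_{i,[k]}$. The vectors with $i>k$ have a joint density even when $A=A'$. Since $n'\ge k(r+2)$, we can choose disjoint sets $I_1,I_2$ of such indices, of sizes $kr$ and $k-r$. Consider two properties.

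1. The Khatri–Rao map $\gamma\mapsto G(\gamma)_{:,J}$ is a bijection from the vectors supported on $I_1$ onto $\mathbb R^{k\times r}$.
2. Let $\gamma^*$ equal $1$ on $I_2$, vanish outside $I_1\cup I_2$, and satisfy $G(\gamma^*)_{:,J}=0$. Then $G(\gamma^*)_{:,[k]\setminus J}$ has full column rank.

By Cramer's rule, their conjunction is the nonvanishing of a polynomial in the $a_i,b_i$. Both hold when the matrices $a_ib_i^\top$ with $i\in I_1$ are the matrix units with column in $J$, and those with $i\in I_2$ are the $e_je_j^\top$ with $j\notin J$. So both hold almost surely.

Let $\Xi_J$ be the restriction of $G(\gamma^*)$ to $\mathcal K_J$. Given $Z\in\mathbb R^{k\times r}$, choose $\gamma$ with $G(\gamma)_{:,J}=Z$. Let $D_\delta$ equal $1/\delta$ on $J$ and $1$ elsewhere. As $\delta\to0$, the matrix $G(\gamma^*+\delta\gamma)D_\delta$ tends to the extension of $\Xi_J$ whose columns in $J$ are $Z$. ∎

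**Lemma 2.** *Almost surely, $\mathcal M(A_{2\nu},A_{2\nu-1})\cdots\mathcal M(A_2,A_1)$ is dense in $\mathbb R^{k\times k}$.*

*Proof.* The empty product is $\mathcal F(\mathbb R^k,I)$. Suppose the closure of a partial product contains $\mathcal F(\mathcal K,\Theta)$. We show that one more factor lowers $\dim\mathcal K$ by $\min\{r,\dim\mathcal K\}$. After $\nu$ factors we then have $\mathcal K=0$, which is the claim.

Choose $J$ of size $r$ so that the projection of $\Theta\mathcal K$ onto the coordinates $J$ has rank $\min\{r,\dim\mathcal K\}$. Then $\mathcal K'=\Theta^{-1}(\mathcal K_J)$ has the required dimension. Let $\Xi=\Xi_J$ come from Lemma 1 for the next factor.

Call $M\in\mathcal F(\mathcal K',\Xi\Theta)$ *good* if it is invertible and
$$M\mathcal K\cap\Xi\mathcal K_J=\Xi\Theta\mathcal K'.$$
The inclusion $\supseteq$ always holds, so goodness is a Zariski-open condition. The product of invertible extensions of $\Xi$ and $\Theta$ is good. Hence good matrices are dense in $\mathcal F(\mathcal K',\Xi\Theta)$.

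For good $M$, define $M_2$ as $M\Theta^{-1}$ on $\Theta\mathcal K$ and as $\Xi$ on $\mathcal K_J$. These definitions agree on the intersection $\Theta\mathcal K'$. By goodness the image has the same dimension as $\Theta\mathcal K+\mathcal K_J$, so $M_2$ extends to an invertible matrix. Then $M_2\in\mathcal F(\mathcal K_J,\Xi)$ and $M_2^{-1}M\in\mathcal F(\mathcal K,\Theta)$. Thus $M$ lies in the closure of the longer product. ∎

**Lemma 3 (Exact transfer).** *Almost surely the following holds. For every $R\subseteq[n']$ of size $k$ and every invertible $M\in\mathbb R^{k\times k}$ there is a matrix $Z$ such that, for every diagonal $D$, some diagonal matrices $\Gamma_0,\dots,\Gamma_{4\nu}$ satisfy*
$$\big[(I+A_{4\nu}\Gamma_{4\nu})\cdots(I+A_0\Gamma_0)\,y\big]_{[k]}=MDy_R+Zy\qquad\text{for all }y .$$

It is essential that $Z$ does not depend on $D$.

*Proof.* Let $\theta=(\Gamma_1,\dots,\Gamma_{4\nu})$, with the odd-indexed matrices supported on $[k]$, and put
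$$\Omega_\tau(\theta)=\big[(\tau I+A_{4\nu}\Gamma_{4\nu})\cdots(\tau I+A_1\Gamma_1)A_0\big]_{[k],R}.$$
Then $\Omega_0=Y_2Y_1(A_0)_{[k],R}$, where $Y_1,Y_2$ are polynomial maps of the two halves of $\theta$. Their images are dense by Lemma 2. The images are semialgebraic, so they have full measure. By Sard's theorem, each $Y_i$ attains almost every matrix at a point where its differential is onto.

Put $Y=M\big((A_0)_{[k],R}\big)^{-1}$. The map $B\mapsto YB^{-1}$ is a diffeomorphism of $GL_k$. So for almost every $B$, both $Y_1=B$ and $Y_2=YB^{-1}$ are attained at such points. There $\Omega_0=M$ and the differential of $\Omega_0$ is onto. By the implicit function theorem, $\Omega_\tau(\theta)=M$ for some $\tau>0$ and some $\theta$.

Divide these $\Gamma_i$ by $\tau$, and let $Z$ consist of the first $k$ rows of $(I+A_{4\nu}\Gamma_{4\nu})\cdots(I+A_1\Gamma_1)$. Then $Z(A_0)_{:,R}=\tau^{-4\nu}M$. Take $\Gamma_0$ equal to $\tau^{4\nu}D$ on $R$ and zero elsewhere. ∎

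## Appendix B: Creating Shifts from Gains

Fix $T$. A *feature* is a bounded function that assigns a vector to every $X\in\mathcal D_T$ and every position $t$. Norms, limits and error terms of features are uniform in $(X,t)$, and a *constant* depends on neither. A sublayer whose gains and shifts vanish is the identity, and we say it is *off*. Sublayers that we do not mention are off.

### B.1 Linearizing the MLP

Let $\Phi_0$ be $\Phi$ with $\sigma$ replaced by ReLU, and let $F_0=W_2\Phi_0$. This map is positively homogeneous of degree $\kappa$, where $\kappa=1$ in the plain case and $\kappa=2$ in the gated case. Since $\sigma-\operatorname{ReLU}$ is bounded,
$$S^{-\kappa}\operatorname{MLP}(Su)\to F_0(u)\qquad(S\to\infty)\tag{2}$$
uniformly on bounded sets.

If $(W_1w)_i>0$, the gradient of unit $i$ of $\Phi_0$ at $w$ is
$$(W_1)_{i,:}\quad\text{(plain)},\qquad (W_3w)_i(W_1)_{i,:}+(W_1w)_i(W_3)_{i,:}\quad\text{(gated)}.\tag{3}$$
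Given $W_1$ and $w$, the second expression is an invertible linear function of $(W_3)_{i,:}$.

Since $m\ge2n$, there is a sign $\varsigma$ such that $w=\varsigma e_n$ makes at least $n$ entries of $W_1w$ positive. No entry vanishes, so $\Phi_0$ is polynomial near $w$. By (3), its Jacobian at $w$ has rank $n$. Hence
$$\hat A=W_2\,D\Phi_0(w)\in\mathbb R^{n\times n}$$
has a density. Euler's identity gives $F_0(w)=\hat Aw/\kappa$. The assumption on $\sigma$ gives
$$\operatorname{MLP}(\mu w+\mu^{1-\kappa}u)-F_0(\mu w)\to\hat Au\qquad(\mu\to\infty)\tag{4}$$
uniformly on bounded sets.

### B.2 The offset

In the rest of this appendix $P=I$ and all shifts are zero. Let $c\in\mathbb R^n$ be zero on $[n']$ and one elsewhere. A feature $z$ is *prepared* if the first four blocks can be tuned, for each $\lambda$, so that their output is $z+\lambda c+o(1)$ as $\lambda\to\infty$.

**Lemma 4.** *For every $\tau>0$ there are a prepared feature $z$ and a matrix $M$ with $\|Mz_{[d+1]}-x\|\le\tau$.*

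*Proof.* **Step 1: linear maps in a projective chart.** Call a stream *pivoted* if its last coordinate has constant sign and is bounded away from zero. Let $\pi(z)$ be the first $n-1$ coordinates of $z$ divided by the last. The embedded input is pivoted, with $\pi(z)=Ex$.

Given a pivoted stream $z$ and a diagonal $\Gamma$ of size $n-1$, give the next MLP the gains $\pm S(\epsilon\Gamma\oplus1)$. With the right sign, its input is $S\rho\varsigma\,(\epsilon\Gamma\pi(z),1)$, where $\rho=|N(z)_n|$ is bounded away from zero. By (2), as $S\to\infty$ the new stream $z'$ satisfies
$$S^{-\kappa}z'\to\varsigma\rho^\kappa\Big(\hat Ae_n/\kappa+\epsilon\hat A_{:,[n-1]}\Gamma\pi(z)+O(\epsilon^2)\Big).$$
For small $\epsilon$ and then large $S$, the stream $z'$ is therefore pivoted, and
$$\pi(z')=\pi_*+\epsilon\tilde A\Gamma\pi(z)+O(\epsilon^2),$$
where
$$\pi_*=\frac{\hat A_{[n-1],n}}{\hat A_{nn}},\qquad \tilde A=\frac{\kappa}{\hat A_{nn}}\Big(\hat A_{[n-1],[n-1]}-\pi_*\hat A_{n,[n-1]}\Big).$$
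Conditioning on the last row and column of $\hat A$ shows that $\tilde A$ has a density.

Apply this in blocks 1, 2 and 3 with fixed $\Gamma_1,\Gamma_2,\Gamma_3$, choosing $\epsilon_1,S_1,\epsilon_2,S_2,\epsilon_3,S_3$ in that order. From now on $\pi_*$ refers to block 3. Put
$$\epsilon=\epsilon_1\epsilon_2\epsilon_3,\qquad B=\tilde A_3\Gamma_3\tilde A_2\Gamma_2\tilde A_1\Gamma_1E .$$
We obtain a sequence of output streams $z$ with $\epsilon\to0$, and constants $\pi_0\to\pi_*$, such that
$$\pi(z_t)=\pi_0+\epsilon\,(Bx_t+o(1)),\qquad \frac{z_{t,n}}{z_{1,n}}=1+o(1),\qquad N(z_t)=\Psi(\pi(z_t))+o(\epsilon).\tag{5}$$
Here $\Psi(\pi)=\pm\sqrt n\,(\pi,1)/\|(\pi,1)\|$, which is an immersion. The second relation holds because the stream entering block 3 has large norm and nearly constant direction, so that $\rho$ is nearly constant there. The third holds because $S_3$ is chosen last.

**Step 2: steering the flag.** Let $Q,K,V,O$ belong to block 4, and put $v=(OV)^{-1}c$. Neither $v$ nor $\Psi(\pi_*)$ has a zero entry. Define linear functionals on $\mathbb R^{n-1}$ by
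$$\omega_a(b)=\Big\langle Q_av,\ K_a\operatorname{diag}\big(v/\Psi(\pi_*)\big)\,D\Psi(\pi_*)\,b\Big\rangle,\qquad a\in[H].$$
Given all weights other than $K$, these are independent nondegenerate Gaussian functionals. Since $H\le n/2$, they are linearly independent. Fix $b$ with $\omega_a(b)=2$ for all $a$.

Choose an invertible $\Gamma_1$ such that the first row of $\tilde A_1\Gamma_1E$ is $e_1^\top$. This is possible because the first row of $\tilde A_1$ has no zero entry and $E$ keeps rank $d$ when any row is deleted. The solutions therefore form a nonempty affine space on which no entry of $\Gamma_1$ is constant.

Take $\Gamma_2=\operatorname{diag}(1,\delta,\dots,\delta)$, and choose $\Gamma_3$ with $\tilde A_3\Gamma_3\tilde A_2e_1=b$. Then $B=be_1^\top+O(\delta)$. For a small $\delta>0$ and a constant $\zeta>0$,
$$\omega_a\big(B(x_1-x_s)\big)\ge\zeta\qquad\text{for all }a,\ X\text{ and }s>1.\tag{6}$$

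Finally, perturb $\Gamma_3$, preserving (6) with a smaller $\zeta$, so that the first $d+1$ rows of $[\pi_*\mid B]$ form an invertible matrix. To see that this is possible, note that their determinant is a polynomial in $\Gamma_3$. Let $R$ index $d$ independent rows of the injective matrix $\tilde A_2\Gamma_2\tilde A_1\Gamma_1E$. When $\Gamma_3$ is the indicator of $R$, column operations reduce the determinant to a nonzero multiple of $\det\hat A_{[d+1],R\cup\{n\}}$. So the polynomial is nonzero.

**Step 3: the sink.** By causality, $z_1$ does not depend on $X$. Give the attention of block 4 the gains $\lambda\operatorname{diag}(v/N(z_1))$. Its input is $\lambda v_t$, where $v_t=v\circ N(z_t)/N(z_1)$ and $v_1=v$. By (5) and (6), for $1<s\le t$,
$$\langle Q_av_t,K_a(v_1-v_s)\rangle=\epsilon\big(\omega_a(B(x_1-x_s))+o(1)\big)\ge\epsilon\zeta/2$$
once $z$ is far enough along the sequence. Fix such a $z$ and let $\lambda\to\infty$. Every head puts weight at least $1-Te^{-\lambda^2\epsilon\zeta/2}$ on the start token. The sublayer adds $\lambda OVv+o(1)=\lambda c+o(1)$, so $z$ is prepared.

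**Step 4: decoding.** Let $M_0$ consist of the last $d$ rows of the inverse of $[\pi_0\mid B]_{[d+1],:}$. These matrices stay bounded along the sequence. By (5),
$$\frac{M_0\,(z_t)_{[d+1]}}{\epsilon\,z_{1,n}}=\frac{z_{t,n}}{z_{1,n}}\,(x_t+o(1))=x_t+o(1).\qquad∎$$

### B.3 Instructions

Let $\Lambda=P_{[n'],:}$, and let $\iota:\mathbb R^{n'}\to\mathbb R^n$ pad with zeros. Group the blocks after the fourth into consecutive pairs, called *stages*. An *instruction* of a stage is a map
$$y\mapsto y+\Lambda F(\iota\Gamma y+\beta)+b,\tag{7}$$
where $F$ is either branch of its second block, $\Gamma$ is diagonal, and $\beta\in\mathbb R^n$, $b\in\mathbb R^{n'}$ are arbitrary constants.

A *program* starts from $y=\Lambda z$ for a prepared $z$ and applies one instruction per stage. A feature is *reachable* after $i$ stages if it is a limit of outputs of programs with $i$ instructions. We record three facts.

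- The value of a reachable feature at $t=1$ does not depend on $X$.
- Instructions are uniformly continuous on bounded sets, so they map reachable features to reachable features.
- By (4), so does the *linear instruction* $y\mapsto(I+A\Gamma)y+b$, where $A=\Lambda\hat A\iota$. These matrices $A$ satisfy the hypotheses of Appendix A.

**Lemma 5.** *Let $y$ be reachable after $i$ stages, and let $L\ge2i+5$. For every diagonal $\Gamma$, the feature $U\iota\Gamma y$ is a limit of outputs of $f$.*

*Proof.* By continuity, we may assume that $y$ is the output of a program in which all matrices $\Gamma$ in (7) are invertible. Fix this program, and start from the stream $z+\lambda c+o(1)$. For bounded $z$,
$$N(z+\lambda c)=\frac{\sqrt n}{\|c\|}\,\big(1+O(1/\lambda)\big)\,(c+z/\lambda).$$
Hence, for $\beta''\in\mathbb R^{n-n'}$, the gains $\frac{\|c\|}{\sqrt n}\big(\lambda\Gamma\oplus\operatorname{diag}\beta''\big)$ produce a branch input that tends to $(\Gamma\Lambda z,\beta'')$ as $\lambda\to\infty$. The branch output converges as well. So the stream remains $\lambda c$ plus a convergent feature.

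With $\Gamma=0$, an attention sublayer adds the constant $OV(0,\beta'')$ in the limit. Its first $n'$ coordinates can be prescribed, since $n-n'\ge n'$ and the minors of $OV$ are nonzero.

Suppose that $\Lambda z$ equals the program's state $y$ up to a known constant at the start of a stage. Write $\beta=(\beta',\beta'')$ in (7). Use the attention of the first block to make $\Lambda z=y+\Gamma^{-1}\beta'$. The chosen branch of the second block then receives $\iota\Gamma y+\beta$, so $\Lambda z$ again equals the program's state up to a known constant. One further block removes the last constant, and the final normalization layer produces $\iota\Gamma y$ by the same formula. ∎

## Appendix C: Reconstruction of a Transformer

A feature is *available* after $i$ stages if it is a limit of features $My_R+b$, where $y$ is reachable after $i$ stages, $|R|=k$, and $M,b$ are constant. Availability is preserved by limits and by affine maps, with no additional stages. By Lemma 4, the input $x$ is available after zero stages.

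We will use the following observation. Let $B$ be injective with at most $k$ columns, and suppose that $B\psi$ is a limit of features $y/S+b$ with $y$ reachable. Then $\psi$ is available, since we can choose $k$ rows on which $B$ is still injective.

**Lemma 6 (Loading).** *Let $\phi$ be available, of dimension $j\le k$. For every $\tau>0$ there are a feature $y$, reachable $4\nu+1$ stages later, and $S_0>0$ such that $\|y_{[j]}/S_0-\phi\|\le\tau$.*

*Proof.* Pad $\phi$ to dimension $k$, approximate it by $My'_R+b$, and perturb $M$ to be invertible. Apply Lemma 3 with $D=S_0I$ using linear instructions, and add $S_0b$ in the last one. Then $y_{[k]}/S_0=My'_R+b+Zy'/S_0$. Take $S_0$ large. ∎

The operations below are uniformly continuous on the relevant bounded sets. After loading a feature, it therefore suffices to prove each statement for the approximation $y_{[j]}/S_0$. We accordingly treat loading as exact and keep the same names for the approximations.

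**Lemma 7 (ReLU).** *If $\phi$ is available and has dimension $j$ with $d\le j\le k-d$, then $(\operatorname{ReLU}(\phi_{[d]}),\phi)$ is available $4\nu+2$ stages later.*

*Proof.* Let $W_1,W_2,W_3$ belong to the second block of the last of these stages. Load $u=\big((W_1)_{[j],[j]}\big)^{-1}\phi$. After padding $u$ with zeros, $(W_1u)_{[d]}=\phi_{[d]}$.

Define $w'$ by $(W_1w')_i=0$ for $i\le d$ and $(W_1w')_i=1$ for $d<i\le n$. The remaining entries of $W_1w'$ are nonzero almost surely. As $\delta\downarrow0$,
$$\Phi_0(w'+\delta u)=\Phi_0(w')+\delta\big(J\operatorname{ReLU}(\phi_{[d]})+J'u\big)+O(\delta^2).$$
The $m\times d$ matrix $J$ is diagonal with nonzero entries $1$ or $(W_3w')_i$. The $m\times j$ matrix $J'$ vanishes in its first $d$ rows. Its rows $d+1,\dots,n$ are the first $j$ entries of (3), so it has rank $j$. Thus $[J\mid J']$ is injective. It does not depend on $W_2$, so $B=\Lambda W_2[J\mid J']$ is injective almost surely.

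Apply the MLP instruction with input $S(w'+\delta u)$ and $b=0$. By (2), the new state $y'$ satisfies
$$\lim_{\delta\downarrow0}\ \lim_{S\to\infty}\ \frac{S^{-\kappa}y'-\Lambda F_0(w')}{\delta}=B\big(\operatorname{ReLU}(\phi_{[d]}),u\big).$$
The observation above completes the proof. ∎

**Lemma 8 (Attention).** *Suppose $(\mathsf q,\mathsf k,\mathsf v,p,\psi)$ is available, where $\mathsf q,\mathsf k,\mathsf v$ have dimension $d$, $p$ is the flag, and $\psi$ has dimension $d+1$. Then $(\psi,\operatorname{attn}(\mathsf q,\mathsf k,\mathsf v))$ is available $8\nu+3$ stages later.*

*Proof.* Let $Q,K,V,O$ belong to the second block of the last of these stages. Let $R_1,R_2,R_3$ be consecutive intervals at the start of $[k]$, of sizes $3d+1$, $d+1$ and $d$. We identify vectors on $R_1$ with their zero paddings.

Stack the first $d$ rows of $Q$, $K$ and $V$, restricted to the columns $R_1$. This $3d\times(3d+1)$ matrix is onto. So there is an invertible $G$ such that the input $G(\mathsf q,\mathsf k,\mathsf v,s)$ gives the first $h$ heads the queries $\mathsf q$, keys $\mathsf k$ and values $\mathsf v$, for every scalar $s$.

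Let $g_0$ be the last column of $G$. It depends only on the first $h$ heads, so $K_ag_0\ne0$ for $a>h$. Since $Q$ is invertible, we can define $\beta$ by
$$Q_a\beta=0\quad(a\le h),\qquad Q_a\beta=K_ag_0\quad(a>h).$$

**Step 1.** Load the feature and fix the resulting state. Of the approximate flag we need only $p_1-p_s\ge1/2$ for $s>1$. Apply Lemma 3 with $R=[k]$ and $M=G\oplus I$. For every $\alpha\ge1$, a suitable $D$ gives a reachable $y'$ with
$$y'_{R_1}=\alpha^3G(\mathsf q,\mathsf k,\alpha\mathsf v,\alpha^2p)+O(1),\qquad y'_{R_2}=\alpha^3\psi+O(1),\qquad y'_{R_3}=O(1).$$
The $O(1)$ terms come from $Zy$ and do not depend on $\alpha$.

**Step 2.** Put $u=\alpha^{-3}y'_{R_1}$ and apply the attention instruction with input $u+\mu\beta$. Up to terms independent of $s$, the logit of head $a$ from position $t$ to position $s$ is
$$\langle Q_au_t,K_au_s\rangle+\mu\langle Q_a\beta,K_au_s\rangle .$$
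For $a\le h$ the second term vanishes. For $a>h$, $s>1$ and large $\alpha$,
$$\langle Q_a\beta,K_a(u_1-u_s)\rangle\ge\tfrac12\alpha^2\|K_ag_0\|^2-O(\alpha)\ge1 .$$
So as $\mu\to\infty$ with $\alpha$ fixed, the heads $a>h$ attend only to the start token.

The vector $\mu OV\beta+\sum_{a>h}O_aV_au_1$ is a constant, and we cancel its image under $\Lambda$ with $b$ in (7). In the limit $\mu\to\infty$ we reach
$$y''=y'+\Lambda O_{:,[d]}\operatorname{attn}\big(\mathsf q+O(\alpha^{-3}),\ \mathsf k+O(\alpha^{-3}),\ \alpha\mathsf v+O(\alpha^{-3})\big).$$

**Step 3.** As $\alpha\to\infty$,
$$\alpha^{-3}y''_{R_2}\to\psi,\qquad \alpha^{-1}y''_{R_3}\to(\Lambda O)_{R_3,[d]}\operatorname{attn}(\mathsf q,\mathsf k,\mathsf v).$$
The matrix $(\Lambda O)_{R_3,[d]}$ is invertible almost surely, which proves the claim. ∎

**Proof of Theorem 1.** Let $x$ now denote the stream of the target. We keep $(x,p)$ available, as it is initially.

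For an attention sublayer of the target, the queries, keys and values are affine in $x$. Apply Lemma 8 with $\psi=(x,p)$. The updated stream is an affine function of the result.

For an MLP sublayer, split the $4d$ hidden units into four groups of size $d$. For each group, apply Lemma 7 to the feature consisting of its preactivations, the input of the MLP, the stream updated by the previous groups, and $p$. This feature has dimension $3d+1\le k-d$.

Each target block thus costs $24\nu+11$ stages, and the output $g$ is available after $l(24\nu+11)$ stages. Load $(U_{:,[d]})^{-1}g$ and apply Lemma 5 with $\Gamma$ equal to $1/S_0$ on $[d]$ and zero elsewhere. This uses $O(l\nu)=O(l(1+d^2/n))$ blocks, and all remaining blocks are off.

The only almost sure property that involves the same matrix from two different blocks is Lemma 1, which allows the two to be equal. So the proof covers tied networks too. ∎

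## Appendix D: Shifts and Normalized Targets

**Proof of Theorem 2.** With shifts, an attention sublayer with zero gains adds $OV\beta$, which is an arbitrary constant. The first block of a stage can therefore translate the stream freely. In particular it can add $\lambda u_0$, where $u_0=(e_{n-1}-e_n)/\sqrt2$ satisfies $Pu_0=u_0$. As $\lambda\to\infty$,
$$\frac{\lambda}{\sqrt n}\,N(z+\lambda u_0)_{[n']}\to\Lambda z .$$
So a stage realizes, to any accuracy and up to a constant that the next block corrects, both
$$z\mapsto z+F(\iota\Gamma\Lambda z+\beta)+b\qquad\text{and}\qquad z\mapsto z+F(\Gamma N(z)+\beta)+b .$$

Redefine programs to start from the embedded input and to use these two kinds of instruction, with state $y=\Lambda z$. The first kind acts on $y$ as in (7), and Lemma 5 holds by the limit just displayed. The input $x$ is available because $\Lambda(Ex,1)$ is an injective affine function of $x$. Appendix C used only that $\Lambda$ is a fixed surjective matrix, so it applies unchanged. One more operation is needed.

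*Claim. If $\xi$ is available, has dimension $j\le k/2$ and has norm bounded away from zero, then $(\xi,\xi/\|\xi\|)$ is available $4\nu+3$ stages later.*

Let $\hat A,\hat A'$ belong to the last two stages, with $A=\Lambda\hat A\iota$ and $A'=\Lambda\hat A'\iota$. Put $R=\{j+1,\dots,2j\}$. Choose an invertible $G$ such that $Y=P\hat A_{:,[j]}G$ has orthonormal columns, and load $G\xi$.

By (4), the next stage produces $z'=z+S\hat A_{:,[j]}G\xi$. Then $N(z')\to\sqrt n\,Y\xi/\|\xi\|$ as $S\to\infty$. By (4) for the second kind of instruction, the last stage produces $z''=z'+\hat A'\Gamma N(z')$, where $\Gamma$ equals $S/\sqrt n$ on $R$ and zero elsewhere. Therefore
$$\Lambda z''/S\to A_{:,[j]}\,G\xi+A'_{:,R}\,A_{R,[j]}\,G\xi/\|\xi\| .$$
The matrix $[A_{:,[j]}\mid A'_{:,R}]$ has a density even if $A=A'$, so it is injective. Also $A_{R,[j]}$ is invertible. The claim follows.

Now let a normalization layer of the target have projection $P^*$ and constant $\eta^*>0$. Apply the claim to
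$$\xi=\big(P^*x,\ \sqrt{d\eta^*},\ \delta x,\ \delta p\big),$$
which has dimension $2d+2\le k/2$. As $\delta\to0$, the first $d$ coordinates of $\sqrt d\,\xi/\|\xi\|$ tend to the normalized vector, while $(x,p)$ is linear in $\xi$. Each of the at most $2l+1$ normalization layers costs $O(\nu)$ stages, and the proof of Theorem 1 goes through. ∎

## Appendix E: Lower Bounds

We use two-token inputs $(e_1,x)$ and the output at the second position.

**Proof of Theorem 3(a).** The identity map is a target. So $E\in\mathbb R^{(n-1)\times d}$ must be injective on $e_1^\perp$, which gives $n\ge d$. ∎

**Proof of Theorem 3(b).** Put $q=4dl$. Consider targets with zero attention whose hidden units read coordinate 2 and write to coordinates $3,\dots,d$. On $x=\xi e_2$ they compute
$$\xi e_2+\sum_{i=1}^{q}a_i\operatorname{ReLU}\Big(\xi-\frac{i-1}{q}\Big),\qquad a_i\in\operatorname{span}(e_3,\dots,e_d).$$
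At the points $\xi=1/q,\dots,q/q$ this is an invertible triangular system in the $a_i$. The last $d-2$ output coordinates can therefore take arbitrary values at these points.

Hence the map from the tunable parameters of $f$ to these $q(d-2)$ values has dense image. This map is definable in the real field with the exponential and error functions, which is o-minimal (Wilkie, 1999). In an o-minimal structure, neither a definable map nor taking the closure increases dimension (van den Dries, 1998, Chapter 4). So there are at least $q(d-2)$ tunable parameters, and there are at most $2n(2L+1)$. ∎

Part (c) uses two known results.

**Fact 1** (van den Dries et al., 1994; van der Hoeven, 2006). The field $\mathbb T$ of grid-based transseries is an elementary extension of $(\mathbb R,+,\cdot,<,\exp)$ and contains positive infinitesimals. Its elements are formal series with countably many real coefficients, over a divisible ordered group of monomials. If $a\in\mathbb T$ has constant coefficient $a_0$ and infinitesimal part $a_\prec$, then $e^a=\mathfrak m\,e^{a_0}\sum_ia_\prec^i/i!$ for a monomial $\mathfrak m$. Inverses and square roots are given by the geometric and binomial series after factoring out the leading term. In all these operations each coefficient is a finite sum.

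**Fact 2** (Ax, 1971; Kirby, 2010, Theorem 1.2 and Section 3). Every countable subset of $\mathbb R$ lies in a countable subfield $\mathbb K$, its exponential-algebraic closure, with the following properties. It is closed under $\exp$. If $u_1,\dots,u_j$, with $j\ge1$, are $\mathbb Q$-linearly independent modulo $\mathbb K$, then $\mathbb K(u_1,\dots,u_j,e^{u_1},\dots,e^{u_j})$ has transcendence degree at least $j+1$ over $\mathbb K$.

**Proof of Theorem 3(c).** Write $\exp_l$ for the $l$-fold iterated exponential.

**Step 1: targets approximate $\exp_l$.** Use one head whose query is coordinate 2 minus $\log\lambda$, whose key and value are the flag, and whose output is multiplied by $\lambda e_3$. It maps the second token $\xi e_2$ to $\xi e_2+se_3$, where $s=\lambda e^\xi/(\lambda+e^\xi)$. Four ReLU units implement the linear update that turns this into $se_2$. The flag is unchanged. As $\lambda\to\infty$, a stack of $l$ such blocks computes $\exp_l(\xi)$ uniformly on $[0,1]$.

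**Step 2: passing to transseries.** Let $f_\theta(\xi)$ be the second output coordinate of $f$ with tunable parameters $\theta$. By Step 1,
$$\forall\varepsilon>0\ \ \exists\theta\ \ \forall\xi\in[0,1]:\quad|f_\theta(\xi)-\exp_l(\xi)|<\varepsilon .$$
This first-order statement also holds in $\mathbb T$. Take $\varepsilon$ infinitesimal and fix a corresponding $\theta$. For every real $\xi\in[0,1]$, the constant coefficient of $f_\theta(\xi)$ is then $\exp_l(\xi)$.

Let $\mathbb K$ be the field of Fact 2 for the coefficients of $\theta$, the frozen weights and $\eta$. Choose $\xi\in[0,1]\setminus\mathbb K$. Put $\mathbb F_{-1}=\mathbb K$, and let $\mathbb F_i$ be the field of real numbers algebraic over $\mathbb K(\xi,\exp\mathbb F_{i-1})$.

By Fact 1, the series with coefficients in $\mathbb F_i$ are closed under field operations, square roots and ReLU, and their exponentials have coefficients in $\mathbb F_{i+1}$. The network uses $L'=L$ successive rounds of exponentials for ReLU, and $L'=2L$ for SiLU. Hence $\exp_l(\xi)\in\mathbb F_{L'}$.

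**Step 3: the tower is strict.** We claim that $a,e^a\in\mathbb F_i$ implies $a\in\mathbb F_{i-1}$ for $i\ge0$. Unwinding the definition gives $u_1,\dots,u_j\in\mathbb F_{i-1}$ such that $a$, $e^a$ and $u_1,\dots,u_j$ are all algebraic over $\mathbb K(\xi,e^{u_1},\dots,e^{u_j})$. Discarding some of the $u$'s, we may assume that they are $\mathbb Q$-linearly independent modulo $\mathbb K$.

The last field has transcendence degree at most $j+1$ over $\mathbb K$. By Fact 2, the numbers $a,u_1,\dots,u_j$ are therefore $\mathbb Q$-linearly dependent modulo $\mathbb K$. So $a\in\mathbb F_{i-1}$, as claimed.

Since $\xi\in\mathbb F_0\setminus\mathbb F_{-1}$, induction gives $\exp_i(\xi)\in\mathbb F_i\setminus\mathbb F_{i-1}$ for all $i$. Together with Step 2, this yields $L'\ge l$. ∎
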